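# BEYOND FARTHEST-FIRST: A 0.73-APPROXIMATION FOR MAX-MIN DIVERSE RANK AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of rankings can have many optimal consensus rankings under the Spearman footrule. *Max-min diverse rank aggregation* asks for $k$ of them whose smallest pairwise distance is as large as possible. The problem is NP-hard for each fixed $k\ge3$. The best previous guarantee for fixed $k$ is half the optimum, obtained by a randomized farthest-first traversal.

For every fixed $k$ and $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\sqrt3-1-\epsilon\approx0.732-\epsilon$. We also prove two limits, assuming $\mathrm P\ne\mathrm{NP}$. No fixed $k\ge3$ admits a polynomial-time approximation scheme. When $k$ is part of the input, no constant ratio above $1/2$ is attainable.

## 1 INTRODUCTION

Rank aggregation summarizes $n$ rankings of $d$ candidates by a ranking of minimum total distance to them. Under the Spearman footrule this is an assignment problem (Dwork et al., 2001), and it may have exponentially many optima. A short list of well-separated optima shows a decision maker which choices the data leave open.

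The closest work to ours is *Beyond a Single Consensus* (Anonymous, 2026). It maximizes the *sum* of the pairwise distances among $k$ optimal aggregates exactly. For the *minimum* pairwise distance, it proves NP-hardness and excludes an FPTAS for every fixed $k\geq 3$ (Theorem 4.1 and Corollary G.10 there). It also obtains ratio $1/2$ in randomized time $O(nd)+d^{O(k)}$ (Theorem 4.2 there), by implementing farthest-first traversal (Ravi et al., 1994) with determinants. Each greedy step is already solved exactly, so improving the oracle cannot improve this guarantee. We ask whether a different method can.

**Our contributions.** We strengthen both the algorithm and the hardness result.

*Approximation.* For every fixed $k$, we raise the ratio from $1/2$ to $\sqrt3-1-\epsilon$ and remove the randomness (Theorem 3.1). We round one fractional solution into $k$ negatively correlated near-solutions and repair them by minimum-cost flow. If a repair is expensive, its dual yields a chain of cuts along which dynamic programming makes progress. The exponent of the running time grows very quickly with $k$ and $1/\epsilon$, so the improvement concerns approximability and not speed.

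*Hardness.* We strengthen "no FPTAS" to "no PTAS" for every fixed $k\ge3$ (Theorem 4.1). For unbounded $k$, we show that ratio $1/2+\epsilon$ is NP-hard (Theorem 4.2). Thus our guarantee cannot extend to arbitrary $k$ unless $\mathrm P=\mathrm{NP}$.

Appendix A discusses further related work and the origins of our tools.

## 2 PRELIMINARIES

The footrule distance between rankings of $[d]$ is $F(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|$. For a multiset $S$ of $n$ rankings, $\mathcal O_S$ is the set of minimizers of $\sum_{\pi\in S}F(\pi,\cdot)$.

**Definition 2.1** (Max-min Diverse Rank Aggregation). Given $S$ and $k\ge2$, choose $T=(\sigma_1,\dots,\sigma_k)\in\mathcal O_S^k$ to maximize $\mathtt{Obj}_{min}(T)=\min_{a<b}F(\sigma_a,\sigma_b)$. The maximum is denoted $\mathtt{OPT}_{min}$.

**Flow formulation.** The set $\mathcal O_S$ consists of the perfect matchings of a bipartite candidate–position graph $G_0$. This graph is formed by the tight edges of an optimal assignment dual, and is computable in time $O(nd+d^3)$ (Anonymous, 2026, Lemmas B.1 and C.4).

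For each candidate $i$, create a directed path $(i,1)\to\dots\to(i,d)$ with arcs of weight $1$ and a unit supply at $(i,1)$. For each edge $(i,j)$ of $G_0$, add an arc of weight $0$ from $(i,j)$ to a node $j$ with unit demand. The feasible 0/1 flows, which we call *solutions*, correspond bijectively to $\mathcal O_S$. With $w$ denoting the arc weights, the footrule distance becomes
$$H(x,x')=\sum_e w_e(x_e+x'_e-2x_ex'_e).$$
We use this formula for fractional vectors too. It is affine in each argument.

Reversing the arcs used by a solution $c$ gives its *residual graph*. Solutions correspond to the 0/1 circulations $x$ of this graph. The correspondence preserves distances, and $w\cdot x$ is the distance from $c$.

**Potentials.** In a digraph $(V,E)$, let $\partial x(v)$ be inflow minus outflow at $v$. The *defect* of $x$ is $\|\partial x\|_1$. For $\phi:V\to\mathbb Z$, put $\nabla\phi_e=\phi(\text{head of }e)-\phi(\text{tail of }e)$, so that $\nabla\phi\cdot x=\phi\cdot\partial x$.

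An arc *crosses level* $\theta\in\mathbb Z$ if exactly one of its ends has $\phi\le\theta$. Let $\mathrm{flux}_\theta(x)$ be the upward minus the downward flow across that level. Then
$$|\mathrm{flux}_\theta(x)|\le\|\partial x\|_1,\qquad \sum_\theta\mathrm{flux}_\theta(x)=\nabla\phi\cdot x. \tag{1}$$

We use minimum-cost flow duality in the following form. Given integer costs $\kappa$ and feasible integer demands $\beta$, one can compute in polynomial time a cheapest $x\in\{0,1\}^E$ with $\partial x=\beta$. One also obtains an integer potential $\phi$, bounded by $|V|\|\kappa\|_\infty$, such that
$$x\text{ minimizes }(\kappa-\nabla\phi)\cdot x'\text{ over all }x'\in[0,1]^E. \tag{2}$$

Throughout, $\rho=\sqrt3-1$.

## 3 APPROXIMATION ALGORITHM FOR MAX-MIN DIVERSITY

**Theorem 3.1.** *Fix $k\ge2$ and $\epsilon>0$. There is a deterministic algorithm that, given $n$ rankings $S$ of $d$ candidates, returns $T\in\mathcal O_S^k$ with*
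$$\mathtt{Obj}_{min}(T)\ge(\sqrt3-1-\epsilon)\,\mathtt{OPT}_{min}$$
*in time $O(nd)+d^{O_{k,\epsilon}(1)}$.*

**Algorithm description.** Appendix B.4 reduces the problem to dispersing 0/1 circulations in a digraph whose heaviest 0/1 circulation has weight $L\le7^{k-1}\mathtt{OPT}_{min}$. Apply (2) with $\kappa=-w$ and $\beta=0$, and call the negated potential $\phi^0$. Put $h=\nabla\phi^0$ and $g=w-h$. Let $g^+,g^-\ge0$ be the positive and negative parts of $g$. Then
$$w=h+g^+-g^-,\qquad \sum_eg_e^+=L,\qquad h\cdot x=0\text{ for every circulation }x. \tag{3}$$

Fix a small $\delta>0$ with $1/\delta$ an integer. A *subproblem* $(A,\beta)$ consists of an arc set $A$ and demands $\beta_1,\dots,\beta_k$. A tuple of vectors $x_a\in\{0,1\}^A$ is *feasible* if $\partial x_a=\beta_a$ for all $a$. Its *distance matrix* is $(H(x_a,x_b))_{a,b}$. For fixed $k$, there are polynomially many possible distance matrices. The algorithm uses three operations.

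*Coupling.* For $z\in[0,1]^A$, define
$$u(z)=H(z,z)=2\sum_ew_ez_e(1-z_e),\qquad \gamma(z)=2\sum_ew_e\min(z_e,1-z_e)^2.$$
Two independent roundings of $z$ have expected distance $u$, and two maximally opposed roundings have expected distance $u+\gamma$.

A *pattern* is a symmetric nonnegative $k\times k$ matrix $p$ with zero diagonal and row sums at most $1$. Lemma B.2 turns $z$ and $p$ into 0/1 vectors $\tilde x_a$ with distances close to $u+p_{ab}^2\gamma$. It increases the bound on the defect by a constant factor $C=C(k)$.

*Repair.* Given $\tilde x_a$, set $\kappa_e=w_e+g_e^-$ where $\tilde x_{a,e}=0$, and $\kappa_e=-g_e^+$ where $\tilde x_{a,e}=1$. Compute a cheapest $x_a$ meeting the demands, together with its potential from (2). The *price* of the repair is $\kappa\cdot(x_a-\tilde x_a)$. Thus adding an arc costs $w_e+g_e^-$ and removing one costs $g_e^+$.

*Sweep.* Given a potential $\phi$ and a bound $K$, we run a dynamic program over the levels from $\min\phi-1$ to $\max\phi$. A partial tuple at level $\theta$ assigns all arcs with an end in $\{\phi\le\theta\}$ and meets the demands of these vertices. Each of its $k$ vectors may use at most $K$ arcs crossing $\theta$.

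To move from $\theta$ to any $\theta'>\theta$, try all permitted assignments to the arcs that cross $\theta'$ but not $\theta$. The other new arcs have both ends in $\{\theta<\phi\le\theta'\}$. We call this arc set a *slab*. Solve the slab recursively for the remaining demands of its vertices, and try every returned tuple.

At each level, keep one partial tuple for each combination of distance matrix and values on the crossing arcs. No distance matrix is lost, because the possible extensions depend only on the crossing arcs.

**Algorithm 1** SOLVE$(A,\beta,\ell)$

1. If there is no feasible tuple, return the empty list. If $\ell=0$, return any one feasible tuple.
2. For each integer $0\le M\le(2k+1)L$, call an arc *heavy* if $w_e+|g_e|>\delta M/C$. For each assignment to the heavy arcs in which every vector uses at most $C/\delta$ of them, perform Steps 3–6.
3. Let $(A',\beta')$ be the remaining subproblem, and skip it if it is infeasible. Set $q=\max(1,\max_a\|\beta'_a\|_1)$ and $K=3q+4(C+1)q/\delta$.
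4. Compute $z$ maximizing $u(z)$ over $\{z\in[0,1]^{A'}:\|\partial z\|_1\le q,\ h\cdot z\le\delta M\}$.
5. For each pattern with entries in $\delta\mathbb Z$, couple, repair all $k$ vectors, and record the resulting tuple.
6. Sweep with $\phi^0$ and with every potential found in Step 5, solving slabs by SOLVE$(\cdot,\cdot,\ell-1)$. Record all resulting tuples.
7. Restore the heavy arcs in the recorded tuples. Return one tuple for each distance matrix obtained.

We call SOLVE$(E,0,\ell_0)$, where $\ell_0$ is the least integer with $(1-\delta/2)^{\ell_0}\le\delta$, and output the best tuple. Appendix B proves the guarantee and the running time.

## 4 HARDNESS OF APPROXIMATING MAX-MIN DIVERSITY

The ratio in Theorem 3.1 cannot be pushed arbitrarily close to $1$, even for three rankings.

**Theorem 4.1.** *There is an absolute constant $\epsilon_0>0$ such that, for every fixed $k\ge3$, achieving ratio $1-\epsilon_0$ for max-min diverse rank aggregation is NP-hard.*

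The restriction on $k$ is also needed.

**Theorem 4.2.** *If $k$ is part of the input, in unary, then achieving ratio $1/2+\epsilon$ is NP-hard for every constant $\epsilon>0$.*

The first reduction uses a gap version of edge precoloring. The second embeds a subdivided graph into the set of optimal aggregates. Both appear in Appendix C.

## 5 CONCLUSION

For every fixed $k\ge3$, the approximation threshold of max-min diverse rank aggregation lies between $\sqrt3-1$ and $1-\epsilon_0$, unless $\mathrm P=\mathrm{NP}$. For unbounded $k$ it is at most $1/2$. We have not determined the exact thresholds. Our algorithm also does not cover near-optimal aggregates, whose cost constraint destroys the flow structure.

## A OTHER RELATED WORK

Max-min diversity for matchings and matroids is fixed-parameter tractable when both $k$ and the target distance are parameters (Fomin et al., 2024; Kumabe, 2024). Here the distance is unbounded. For Hamming medians, constant $k$ can be handled exactly (Chakraborty et al., 2026), in contrast with Theorem 4.1. For matroid bases and arbitrary $k$, Goswami et al. (2026) obtain ratio $1/6$, and ratios approaching $1/2$ in quasi-polynomial time. Engelhardt & Büsing (2026) survey the area.

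Lemma B.1 adapts the patching method of Grandoni et al. (2014) for budgeted matchings. Cutting along the levels of a potential is in the spirit of Baker's (1994) layering. The last case of Lemma B.6 is a Plotkin-type variance bound. Encoding edge precolorings by weights and compensating offsets comes from Anonymous (2026), and our coloring gadgets are in the style of Fiala (2003) and Marx (2009).

## B ANALYSIS OF THE APPROXIMATION ALGORITHM

### B.1 Rounding with bounded defect

We use the theorem of Stromquist & Woodall (1985). Given $s$ finite nonatomic measures on an interval and $\lambda\in[0,1]$, some union of at most $s$ subintervals carries exactly a $\lambda$ fraction of every measure.

**Lemma B.1.** *Fix $N$. Let $x\in\mathbb Q^A$ have defect at most $q$, where $q\ge1$. Let $f_1,\dots,f_N\in\mathbb Q^A$ satisfy $\|f_i\|_\infty\le\tau$. In polynomial time one can find an integer vector $x'$ with $\lfloor x\rfloor\le x'\le\lceil x\rceil$, defect $O_N(q)$, and $|f_i\cdot(x'-x)|=O_N(\tau)$ for all $i$.*

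*Proof.* Let $V^+=\{v:\partial x(v)>0\}$. Consider the vectors $x'$ between $\lfloor x\rfloor$ and $\lceil x\rceil$ with $\partial x'\ge0$ on $V^+$, $\partial x'\le0$ elsewhere, and $\sum_{v\in V^+}\partial x'(v)\le\lceil q\rceil$. Adding a source and a sink shows that they form an integral flow polytope. It contains $x$, and its points have defect at most $2\lceil q\rceil$.

Write $x$ as a convex combination of vertices. By Carathéodory's theorem in $\mathbb R^N$, reduce to at most $N+1$ vertices without changing the values of the $f_i$. It now suffices to merge two integer roundings $x^0,x^1$, with relative weights $1-\lambda,\lambda$, and to do so at most $N$ times.

The entries of $x^1-x^0$ are $0$ or $\pm1$. Reverse the arcs with entry $-1$. The support then decomposes into directed cycles and $\|\partial(x^1-x^0)\|_1/2$ directed paths. List the arcs along these cycles and paths, and represent them by consecutive unit intervals. The positive and negative parts of the densities $f_{i,e}(x^1_e-x^0_e)$ give $2N$ measures.

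Apply the Stromquist–Woodall theorem and round the endpoints to integers. This gives a union $J$ of at most $2N$ runs of arcs. The vector equal to $x^1$ on $J$ and to $x^0$ elsewhere has each $f_i$-value within $4N\tau$ of that of $(1-\lambda)x^0+\lambda x^1$. Exhaustive search finds such a $J$ in polynomial time.

The set $J$ consists of whole cycles, whole paths, and at most $4N$ subpaths. So the merged vector has defect at most $\|\partial x^0\|_1+\|\partial(x^1-x^0)\|_1+8N$. ∎

**Lemma B.2** (Coupling). *There is a constant $C=C(k)\geq 1$ with the following property. Suppose $w_e,|h_e|\le\tau$ on $A$. Let $z\in[0,1]^A$ be rational with defect at most $q$, where $q\ge1$, and let $p$ be a rational pattern. In polynomial time one can find $\tilde x_1,\dots,\tilde x_k\in\{0,1\}^A$, each of defect at most $Cq$, with*
$$h\cdot\tilde x_a\le h\cdot z+C\tau,\qquad H(\tilde x_a,\tilde x_b)\ge u(z)+p_{ab}^2\gamma(z)-C\tau\quad(a\ne b).$$

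*Proof.* Write $\approx$ for equality up to $O_k(\tau)$. For $v\in[0,1]^A$, the linear part of $H(\cdot,v)$ has coefficients bounded by $\tau$, so Lemma B.1 can preserve it approximately. We preserve $h$ in every rounding below.

Process the unordered pairs $\{a,b\}$ in turn. Round $2z$ to $Y$, round $Y/2$ to $v_{ab}$, and put $v_{ba}=Y-v_{ab}\in\{0,1\}^A$. In both roundings, preserve the linear parts of $H(\cdot,z)$ and of $H(\cdot,v)$ for every $v$ built for an earlier pair. Then $H(v_{ab},z)\approx u$ and $H(v_{ab},v)\approx H(z,v)\approx u$. The same holds for $v_{ba}$.

Moreover,
$$H(v_{ab},v_{ba})=\sum_{e:Y_e=1}w_e=\sum_{e:z_e\le1/2}w_eY_e+\sum_{e:z_e>1/2}w_e(2-Y_e).$$
The right side is affine in $Y$ and equals $u+\gamma$ at $Y=2z$. We preserve it as well in the first rounding, and obtain $H(v_{ab},v_{ba})\approx u+\gamma$.

Now put
$$m_a=\sum_{c\ne a}p_{ac}v_{ac}+\Big(1-\sum_cp_{ac}\Big)z.$$
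Expand $H(m_a,m_b)$ as a convex combination. Every distance in it is $\approx u$, except $H(v_{ab},v_{ba})$, whose coefficient is $p_{ab}^2$. Hence $H(m_a,m_b)\approx u+p_{ab}^2\gamma$.

Finally, round $m_1,\dots,m_k$ one at a time, preserving the distances to the other $k-1$ current vectors. We have used $O_k(1)$ roundings with $O_k(1)$ functionals each, which gives the bounds. ∎

### B.2 Cheap repairs or thin cuts

Fix optimal circulations $x_1^*,\dots,x_k^*$, and let $U$ be the set of arcs they use. For the analysis only, define the *mass*
$$\mu_e=g_e^++(w_e+g_e^-)\,\mathbf 1[e\in U].$$
By (3), every 0/1 circulation has $w\cdot x\le L$ and $g^-\cdot x=g^+\cdot x-w\cdot x\le L$. Hence $\mu(E)\le(2k+1)L$.

Consider a call with $\ell>0$ and demands $\beta_a=\partial(x_a^*|_A)$. Take $M=\mu(A)$. Each heavy arc in $U$ has mass greater than $\delta M/C$, so there are at most $C/\delta$ of them. Step 2 therefore tries this $M$ together with the optimum's assignment to the heavy arcs. We call this the *correct iteration*. In the next two lemmas, all vectors and arc sets are restricted to its set $A'$.

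The call is *settled* if, in the correct iteration, $|h\cdot x_a^*|\le\delta M$ for all $a$ and every repair in Step 5 has price at most $\delta M$.

**Lemma B.3.** *In a settled call, $H(z,x_a^*)\le u(z)$ for all $a$, and $\gamma(z)\le2M$. For every pattern $p$ of Step 5, the repaired tuple satisfies*
$$H(x_a,x_b)\ge u(z)+p_{ab}^2\gamma(z)-11\delta M\qquad(a\neq b).$$

*Proof.* Each $x_a^*$ is feasible in Step 4. The derivative of $u$ at $z$ in the direction $x_a^*-z$ is $2(H(z,x_a^*)-u(z))$, so this quantity is nonpositive. Also, $\gamma(z)\le w\cdot z\le h\cdot z+g^+\cdot z\le2M$.

Lemma B.2 applies with $C\tau=\delta M$. In particular, $h\cdot\tilde x_a\le2\delta M$. Since $\partial x_a=\partial x_a^*$, we have $h\cdot x_a=h\cdot x_a^*\ge-\delta M$. Let $I_a$ and $O_a$ be the arcs added and removed by the repair. By (3),
$$w\cdot x_a\ge w\cdot\tilde x_a-3\delta M-g^+(O_a)-g^-(I_a).$$
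The overlap $\sum_ew_ex_{a,e}x_{b,e}$ exceeds that of $\tilde x_a,\tilde x_b$ by at most $w(I_a)+w(I_b)$. So the repairs lower the distance by at most $6\delta M$ plus twice the sum of the two prices. This is at most $10\delta M$, and Lemma B.2 accounts for the remaining $\delta M$. ∎

Given a potential, call a level *thin* if each $x_a^*$ uses at most $K$ arcs crossing it, and *thick* otherwise. Let $R$ be the set of arcs that cross at least one thin level.

**Lemma B.4.** *If the call is not settled, some potential used in Step 6 has $\mu(R)\ge\delta M/2$.*

*Proof.* First suppose $|h\cdot x_a^*|>\delta M$, and take $\phi^0$. An arc $e\in U$ crosses $|h_e|\le\mu_e$ levels, so at most $M/K$ levels are thick. Splitting the sum in (1) into thin and thick levels gives
$$\delta M<|h\cdot x_a^*|\le\mu(R)+qM/K\le\mu(R)+\delta M/2.$$

Otherwise, some repair from $\tilde x_a$ to $x_a$ has price greater than $\delta M$. Take its costs $\kappa$ and potential $\phi$.

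We first count thick levels. By (2), arcs used by $x_a$ satisfy $\nabla\phi_e\ge\kappa_e\ge-g_e^+$. All other arcs satisfy $\nabla\phi_e\le\kappa_e\le w_e+g_e^-$. Let $n_\theta$ count the arcs of $x_a$ that cross $\theta$ downward, together with the arcs of $U$ outside $x_a$ that cross it upward. Each such arc $e$ is counted on at most $\mu_e$ levels, so $\sum_\theta n_\theta\le M$.

By (1), the upward and downward crossings of $x_a$ at any level differ by at most $q$. The same holds for each $x_b^*$. Thus $x_b^*$ crosses $\theta$ upward at most $q+n_\theta$ times and downward at most $2q+n_\theta$ times. A thick level therefore has $2n_\theta>K-3q$, and the number of thick levels is at most
$$\frac{2M}{K-3q}=\frac{\delta M}{2(C+1)q}.$$

Next put $f=x_a^*-\tilde x_a$ and $R^+=\{e\in R:\nabla\phi_ef_e>0\}$. The defect of $f$ is at most $(C+1)q$. Splitting (1) again gives
$$\nabla\phi\cdot f\le\sum_{e\in R^+}\nabla\phi_ef_e+\delta M/2. \tag{4}$$
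We have $\nabla\phi\cdot(x_a-\tilde x_a)=\nabla\phi\cdot f$, because $\partial x_a=\partial x_a^*$. Apply (2) to the vector that equals $x_a^*$ on $R^+$ and $\tilde x_a$ elsewhere, and then use (4):
$$\begin{aligned}
\delta M<\kappa\cdot(x_a-\tilde x_a)&=\nabla\phi\cdot f+(\kappa-\nabla\phi)\cdot(x_a-\tilde x_a)\\
&\le\nabla\phi\cdot f+\sum_{e\in R^+}(\kappa_e-\nabla\phi_e)f_e\\
&\le\sum_{e\in R^+}\kappa_ef_e+\delta M/2.
\end{aligned}$$
If $f_e=1$, then $e\in U$ and $\kappa_ef_e=w_e+g_e^-$. If $f_e=-1$, then $\kappa_ef_e=g_e^+$. In both cases $\kappa_ef_e\le\mu_e$, so $\mu(R)\ge\delta M/2$. ∎

**Lemma B.5.** *There are $B\subseteq E$ and $z\in[0,1]^B$, with $H(z,x_a^*|_B)\le u(z)$ for all $a$, such that the following holds. Let $\Delta_{ab}$ be the distance between $x_a^*$ and $x_b^*$ on $E\setminus B$. For every pattern $p$, SOLVE$(E,0,\ell_0)$ returns a tuple with*
$$H(x_a,x_b)\ge\Delta_{ab}+u(z)+p_{ab}^2\gamma(z)-16\delta\mu(E)\qquad(a\ne b).$$

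*Proof.* Build a tree of calls from the root, always following the correct iteration. Settled calls and calls with $\ell=0$ are leaves. At any other call, take the potential from Lemma B.4. The children are the slabs between consecutive thin levels, with the demands induced by the optimum. These slabs partition $A'\setminus R$. The sweep can visit exactly the thin levels and assign the optimum's values to $R$.

The children of a call have total mass at most $1-\delta/2$ times that of the call. So the leaves with $\ell=0$ have total mass at most $\delta\mu(E)$.

Let $B$ be the disjoint union of the sets $A'$ of the settled leaves, and let $z$ concatenate their vectors from Step 4. The functions $H$, $u$ and $\gamma$ are sums over arcs. Lemma B.3 therefore gives $H(z,x_a^*|_B)\le u(z)$ and $\gamma(z)\le2\mu(E)$. The tree does not depend on $p$, because a settled call has cheap repairs for all patterns of Step 5.

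Round the entries of $p$ down to multiples of $\delta$. This lowers $p_{ab}^2\gamma$ by at most $4\delta\mu(E)$. Assemble a tuple from three parts:

- the repaired tuples for the rounded pattern on $B$;
- the returned tuples on the leaves with $\ell=0$;
- the optimum on all other arcs.

By induction up the tree, the root returns a tuple with the same distance matrix. The settled leaves lose at most $11\delta\mu(E)$ in total. The leaves with $\ell=0$ contribute at most $\delta\mu(E)$ to $\Delta_{ab}$, since $w_e\le\mu_e$ on $U$. The three losses sum to $16\delta\mu(E)$. ∎

### B.3 Choosing the pattern

The next lemma determines the ratio. Its main point is that each solution needs negative correlation with at most two others.

**Lemma B.6.** *Let $z\in[0,1]^B$ and $y_1,\dots,y_k\in\{0,1\}^B$ satisfy $H(z,y_a)\le u(z)$ for all $a$. Let $\Delta$ be a pseudometric on $[k]$ with $H(y_a,y_b)+\Delta_{ab}\ge D$ for $a\ne b$. Then some pattern $p$ satisfies*
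$$\Delta_{ab}+u(z)+p_{ab}^2\gamma(z)\ge\rho D\qquad(a\neq b).$$

*Proof.* Assume $D>0$, and scale $w$ and $\Delta$ so that $D=1$. Complementing a coordinate in all vectors preserves $H$, $u$ and $\gamma$, so assume $z\le1/2$. Then $w\cdot z=(u+\gamma)/2$, and the hypothesis becomes
$$\sum_ew_ey_{a,e}(1-2z_e)\le(u-\gamma)/2.$$
Take any $j$ of the vectors $y_a$. Let $W$ be the weight of the coordinates on which they are not all equal. On each such coordinate, at least one of them equals $1$. Sum the $j$ inequalities and use $2z_e\le t+z_e^2/t$, for any $t>0$, to get
$$(1-t)W\le\frac{j(u-\gamma)}2+\frac\gamma{2t}. \tag{5}$$

For $a\ne b$, define the shortfall $s_{ab}=\max(0,\rho-u-\Delta_{ab})$. We claim that $\sum_{b\ne a}\sqrt{s_{ab}}\le\sqrt\gamma$ for every $a$. The lemma then follows with $p_{ab}=\sqrt{s_{ab}/\gamma}$, or with $p=0$ if $\gamma=0$. We distinguish cases by the number of positive shortfalls at $a$. If there are none, the claim is trivial.

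*One, with $b$.* Inequality (5) with $j=2$ and $t=1/4$ gives
$$u+\gamma\ge\tfrac34H(y_a,y_b)\ge\tfrac34-\Delta_{ab}.$$
Since $\rho<3/4$, we get $s_{ab}\le\gamma$.

*Two, with $b$ and $c$.* The three distances among $y_a,y_b,y_c$ sum to $2W$. The triangle inequality for $\Delta$ gives $W\ge\frac32-\Delta_{ab}-\Delta_{ac}$. Inequality (5) with $j=3$ and $t=4/15$ gives
$$2u+\tfrac12\gamma\ge\tfrac{44}{45}W\ge\tfrac{22}{15}-\Delta_{ab}-\Delta_{ac}.$$
Since $\rho<11/15$, we get $s_{ab}+s_{ac}\le\gamma/2$. By Cauchy–Schwarz, $\sqrt{s_{ab}}+\sqrt{s_{ac}}\le\sqrt\gamma$.

*Three or more.* We show that this is impossible. Choose three such indices and put $\eta=\rho-u$. Their vectors have distance greater than $1-\eta$ from $y_a$, and greater than $1-2\eta$ from each other.

In the norm $\|v\|^2=\sum_ew_ev_e^2$, we have $H(y_i,y_j)=\|y_i-y_j\|^2$ and $\|y_i-z\|^2=H(z,y_i)-u/2\le u/2$. For probability weights $\lambda_i$, the variance is at most the mean squared distance to $z$, so
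$$\sum_{i<j}\lambda_i\lambda_jH(y_i,y_j)\le u/2.$$
Give weight $1-t$ to $a$ and $t/3$ to each chosen index, where $t=(3-\sqrt3)/2$. Then $2t-\frac23t^2=1$ and $2t-\frac43t^2=\rho$. Hence
$$u>2t(1-t)(1-\eta)+\tfrac23t^2(1-2\eta)=\rho-\eta=u,$$
a contradiction. ∎

### B.4 Completing the proof

So far the additive error is proportional to $L$. To control it, we split the solutions into distant clusters, each of which is again a circulation problem.

**Lemma B.7.** *Let $c$ be a solution and $r\ge1$ an integer. Suppose that no solution has distance from $c$ in $(r,5r]$. Let $G_{c,r}$ consist of the residual arcs of $c$ that lie on a directed cycle of weight at most $r$. Then the solutions within distance $r$ of $c$ are exactly the 0/1 circulations of $G_{c,r}$.*

*Proof.* A circulation of weight at most $r$ lies in $G_{c,r}$, by cycle decomposition.

For the converse, suppose that two directed paths form a closed walk of total weight $W$. The average of their incidence vectors is a fractional circulation. So their union supports a 0/1 circulation of weight in $[W/2,W]$. It follows that $W\notin(2r,5r]$.

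Consider the round-trip distance $\mathrm{dist}(v,v')+\mathrm{dist}(v',v)$ in $G_{c,r}$. It obeys the triangle inequality, is at most $r$ between the ends of an arc, and avoids $(2r,5r]$. Hence it is at most $2r$ between any two vertices of a cycle.

A cycle of $G_{c,r}$ of weight above $r$ would have weight above $5r$. It would then contain a path of weight $2r+1$. Adding a shortest return path would give $W\in(2r,5r]$, which is impossible. So every cycle has weight at most $r$.

Now add the cycles of a 0/1 circulation one at a time. The weight grows by at most $r$ per step and avoids $(r,5r]$, so it never exceeds $r$. ∎

*Proof of Theorem 3.1.* Let $D=\mathtt{OPT}_{min}$. If $D=0$, any tuple suffices, so assume $D\geq 1$.

**Clusters.** A maximal set of solutions with pairwise distances greater than $D$ has at most $k-1$ members. Hence $k-1$ balls of radius $D$ cover all solutions. The distances from any solution $c$ therefore lie in $k-1$ closed intervals of length $2D$. Each interval meets at most one of the $k$ windows $(r,5r]$ with $r\in\{D,7D,\dots,7^{k-1}D\}$. So one of these radii satisfies Lemma B.7.

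Choose centers $c_1,c_2,\dots$, with such radii $r_i$, each outside all the earlier balls. Stop when the balls cover every solution. The centers have pairwise distances greater than $D$, so there are at most $k-1$ of them.

By Lemma B.7, a solution lies outside ball $i$ exactly when it differs from $c_i$ on an arc outside $G_{c_i,r_i}$. To find the next center, try every choice of one such arc for each earlier ball, and test flow feasibility.

If two balls meet and $r_i\ge r_j$, then ball $j$ lies within distance $3r_i$ of $c_i$, and so is contained in ball $i$. The distinct inclusion-maximal balls therefore partition the solutions. A solution outside ball $i$ has distance greater than $4r_i$ from every solution inside it.

**Guarantee.** Suppose a maximal ball contains $k_i$ members of an optimal tuple. If $k_i=1$, select its center. If $k_i\ge2$, run Algorithm 1 on $G_{c_i,r_i}$ with $k_i$ in place of $k$. There $L\le7^{k-1}D$ and $\mu(E)\le3kL$. Lemmas B.5 and B.6 give $k_i$ solutions with pairwise distances at least
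$$\rho D-48k\,7^{k-1}\delta D.$$
Choose $\delta\le\epsilon/(48k\,7^{k-1})$. The union over all maximal balls then has min dispersion at least $(\rho-\epsilon)D$.

**Running time.** We try all values of $D\le d^2$, all radii and all multiplicities $k_i$, using at most $k-1$ centers. There are polynomially many choices. A wrong choice produces either a feasible tuple or nothing, and we keep the best tuple found.

In Algorithm 1, Step 2 increases the norm of a demand by at most $2C/\delta$. Passing to a slab increases it by at most $2K$. The depth $\ell_0$ is constant, so $q$ and $K$ stay bounded by a function of $k$ and $\epsilon$. All costs and potentials are polynomially bounded. Each call thus has polynomially many iterations, sweep states and recursive calls. Step 4 is a concave quadratic maximization over a polytope, which is exactly solvable in polynomial time (Kozlov et al., 1980). The total time after constructing $G_0$ is $d^{O_{k,\epsilon}(1)}$. ∎

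## C PROOFS OF THE HARDNESS RESULTS

### C.1 From weighted matchings to rankings

**Lemma C.1** (Anonymous, 2026, Lemmas G.5 and G.6). *Take a bipartite graph with a perfect matching and positive integer edge weights $w$. In time polynomial in its size and largest weight, one can construct rankings $S$, an integer $\Lambda>0$, and a bijection $M\mapsto\sigma_M$ from its perfect matchings onto $\mathcal O_S$ such that*
$$0\le F(\sigma_M,\sigma_{M'})/\Lambda-w(M\triangle M')<1.$$

Parallel edges and zero weights can be allowed as follows. Replace each edge by a path of three edges, with the old weight on its first edge and zero on the others. Then replace every weight $w_e$ by $Qw_e+1$, for a large polynomially bounded $Q$. After rescaling, the footrule reproduces the original distances up to an arbitrarily small constant additive error. It therefore suffices to prove both gaps for perfect matchings in bipartite multigraphs with polynomially bounded nonnegative integer weights.

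### C.2 Fixed $k$

Consider a cubic bipartite multigraph with $m$ vertices per side and disjoint matchings $P_1,P_3$. Regard these as precolored $1$ and $3$. Given perfect matchings $M_1,M_2,M_3$, call an edge *faulty* if it does not lie in exactly one of them, or if it lies in $P_1\setminus M_1$ or $P_3\setminus M_3$.

**Lemma C.2.** *For some constant $\xi_0>0$, it is NP-hard to distinguish instances in which some triple has no faulty edge from instances in which every triple has more than $\xi_0m$ faulty edges.*

*Proof.* Start from Boolean constraints $\mathrm{NAE}(v_1,v_2,v_3)$, where variables may repeat and each occurs at most $B$ times. For some constant $B$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates a fixed positive fraction of the constraints (Jonsson et al., 2009, Result A, applied to the not-all-equal relation). Colors and types below are taken modulo $3$. An edge of *type* $i$ may receive only color $i$ or $i+1$.

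*Variables.* For each variable, take two cycles of length $6B$ and join corresponding vertices by rungs. Give the $j$th edge of each cycle type $j$. Give each rung the type missing at its ends. At a properly colored vertex, either every edge has the color of its type, or every edge has the color of its type plus one. We call this shift $s\in\{0,1\}$ the state. Adjacent vertices have the same state, which encodes the value of the variable.

*Constraints.* For each constraint, take a six-cycle $a_1b_1a_2b_2a_3b_3$ of unrestricted edges. For $i=1,2,3$, delete a fresh rung of type $i$ from the gadget of $v_i$. Join its two ends to $a_i$ and $b_i$ by edges of type $i$, respecting the bipartition. The variable gadgets stay connected, so both new edges get color $c_i=i+s_i$, where $s_i$ is the state of $v_i$.

This forces $b_{i-1}a_i$ and $b_ia_{i+1}$ to share a color different from $c_i$. The six-cycle can therefore be colored exactly when $c_1,c_2,c_3$ are not all distinct. That happens exactly when $s_1,s_2,s_3$ are not all equal.

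*Types.* To forbid color $c$ on an edge, replace it by a three-edge path, double the middle edge, and precolor one copy $c$. The outer edges must then share a color other than $c$, and both choices extend. Finally, replace each edge precolored $2$ by a three-edge path whose doubled middle edge is precolored $1$ and $3$.

The resulting multigraph is cubic and bipartite, and $m$ is linear in the number of constraints. A satisfying assignment gives a triple with no faulty edge. Conversely, read each variable from its gadget when no faulty edge touches that gadget, and set it arbitrarily otherwise. Here gadgets include their replacement paths. A constraint can fail only if a faulty edge touches its own gadget or the gadget of one of its variables. Each faulty edge thus accounts for $O(B)$ constraints. ∎

*Proof of Theorem 4.1.* Take an instance from Lemma C.2. Give weight $1$ to the edges of $P_1$, weight $3$ to those of $P_3$, and weight $2$ to all others. Put
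$$t_1=2m-|P_1|,\qquad t_2=2m,\qquad t_3=2m+|P_3|.$$
The total edge weight is $W=t_1+t_2+t_3$. Add a separate component with two vertices and $k$ parallel *selector* edges. Selector $a$ has weight $6m-t_a$ for $a\le3$, and weight $12m$ for $a>3$.

A triple without faulty edges consists of disjoint matchings with $w(M_a)=t_a$. Combine $M_a$ with selector $a$, and combine the other selectors with arbitrary perfect matchings. All distances are then at least $12m$.

Conversely, suppose all distances are at least $(12-\xi)m$, where $\xi=\min(1,\xi_0/15)$. Two solutions with the same selector have distance at most $6m$, so every selector is used once. Let $M_1,M_2,M_3$ accompany the first three selectors. Then
$$w(M_a\triangle M_b)\ge t_a+t_b-\xi m. \tag{6}$$

The three left sides sum to twice the weight of the edges covered once or twice. The three right sides sum to $2W-3\xi m$. So at most $1.5\xi m$ edges are uncovered. The multiplicities sum to the number of edges, $3m$, so their total excess over $1$ is also at most $1.5\xi m$.

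Put $r_a=w(M_a)-t_a$. The bound on the excess gives $r_1+r_2+r_3\le4.5\xi m$, and (6) gives $r_a+r_b\ge-\xi m$. Hence $r_1\le5.5\xi m$ and $r_3\ge-6.5\xi m$. By the choice of weights, $|P_1\setminus M_1|\le r_1$ and $|P_3\setminus M_3|\le-r_3$.

In total there are at most $(3+5.5+6.5)\xi m\le\xi_0m$ faulty edges. By Lemmas C.1 and C.2, the theorem holds with $\epsilon_0=\xi/24$. ∎

### C.3 Unbounded $k$

*Proof of Theorem 4.2.* We reduce from deciding whether a graph $\Gamma$ has an independent set of size $s$. Use one coordinate for each vertex and each edge of $\Gamma$, with unit vectors $\mathbf e_v$ and $\mathbf e_f$. Create the point $2\mathbf e_v$ for each vertex $v$. For each edge $f=vv'$, create the four inner points of the sequence
$$2\mathbf e_v,\quad 2\mathbf e_v+2\mathbf e_f,\quad \mathbf e_v+3\mathbf e_f,\quad \mathbf e_{v'}+3\mathbf e_f,\quad 2\mathbf e_{v'}+2\mathbf e_f,\quad 2\mathbf e_{v'}.$$
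Consecutive points have $\ell_1$ distance $2$. Every other pair of distinct points has distance at least $4$.

The pairs at distance $2$ form $\Gamma$ with every edge subdivided four times. Subdividing an edge twice raises the independence number by exactly one (Poljak, 1974). Put $k=s+2|E(\Gamma)|$. The best min dispersion of $k$ points is then at least $4$ on yes-instances and at most $2$ on no-instances.

It remains to realize these points as perfect matchings. Create a source $o$ and a sink $o'$. For each vertex $v$, add a directed path of two unit-weight arcs leaving $o$. For each edge $f$, add a directed path of three unit-weight arcs entering $o'$.

For each point $i\mathbf e_v+j\mathbf e_f$, add an arc of weight zero. It starts $i$ steps along the path of $v$. It ends $j$ steps before $o'$ on the path of $f$, or at $o'$ if $j=0$. The $o$–$o'$ paths correspond bijectively to the points, and their weighted symmetric differences equal the $\ell_1$ distances.

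Finally, make a left copy of every node except $o'$ and a right copy of every node except $o$. Turn each arc into an edge of the same weight from the left copy of its tail to the right copy of its head. Join the two copies of each inner node by an edge of weight zero. Because the digraph is acyclic, perfect matchings correspond bijectively to $o$–$o'$ paths, with the same distances. Lemma C.1 completes the reduction. ∎
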